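\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\T}{\mathcal T}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\HH}{\mathcal H}
\newcommand{\Test}{\mathcal D}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\SOL}{SOL}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title{Path-by-Path Well-Posedness of Differential Stochastic Variational
Inequalities with Brownian Noise in the Second Stage}
\author{Claude}
\date{Autonomous unpublished manuscript}
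\maketitle

\begin{abstract}\noindent
We study the sample average systems of history-dependent differential
stochastic variational inequalities (DSVIs) with Lipschitz data and compact
convex constraints. If the second stage is only monotone, or if its feasible
set moves with the state, such a system can have many trajectories. We prove
that an additive nondegenerate Brownian term in the second-stage mapping,
however small, yields existence and uniqueness for almost every noise path.
This holds for every sample size and simultaneously for all initial states,
although no noise is added to the state equation. For state-independent
feasible sets, monotonicity suffices. For sets that are Hausdorff--Lipschitz in
the state, we assume that the second-stage mapping is a gradient or is strongly
monotone with a Lipschitz Jacobian, that the first-stage set is a polytope, and
that the feedback is a difference of convex functions of the response. Under
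the latter conditions, two systems driven by the same noise satisfy a transfer
estimate of every H\"older order below $1$, whereas order $1/2$ is optimal
without noise. Finally, Brownian regularity is the threshold for this class:
for every planar noise whose paths are H\"older continuous of an order above
$1/2$, some system in the class almost surely has more than one trajectory.
\end{abstract}

\section{Introduction}

\paragraph{\bf Motivating example.}
In the health-monitoring model of Chen, Guo, Guo and Wang \cite{CGGW}, a
response is refitted continuously to the accumulated sensor history and is fed
back into a health state. The computed trajectory is driven by finitely many
recorded histories. Do these records determine it? The answer in \cite{CGGW} is
positive when the current fitting term is strongly monotone and the admissible
responses do not depend on the state. Both restrictions matter. A fit to a
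single current observation has rank one, and the safe range of a response may
well depend on the patient's condition. On the other hand, real records are
noisy. If the labels of a cumulative least-squares fit with feature matrix
$H_s$ carry white noise $d\beta_s$, then the gradient of the loss contains the
Brownian term $-\int_0^tH_s^\top d\beta_s$. We show that a term of this kind
can replace both restrictions.

\paragraph{\bf DSVI.}
Let $\T=[0,T]$, let $\X\subset\R^n$ be nonempty, compact and convex, and let
$\Xi\subseteq\R^\ell$ be convex. An exogenous path $\xi=(\zeta,w)$ consists of
a continuous feature path $\zeta:\T\to\Xi$ and a continuous noise path
$w:\T\to\R^m$. Denote by $\SOL(t,\zeta,x,w_t)$ the set of all
$y\in\Y(t,\zeta_t,x)$ that solve the variational inequality (VI)
\begin{equation}\label{eq:VI}
\Bigl\langle\int_0^tR(s,\zeta_s,x,y)\,ds+F(t,\zeta_t,x,y)-w_t,\ z-y\Bigr\rangle\ge0,
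\qquad\forall z\in\Y(t,\zeta_t,x).
\end{equation}
Given $N\ge1$ paths $(\zeta^i,w^i)$, the sample average approximation (SAA) of
the DSVI is
\begin{equation}\label{eq:SAA}
\left\{
\begin{aligned}
\dot x(t)&=\Pi_\X\Bigl(x(t)-\frac1N\sum_{i=1}^N\Phi\bigl(t,\zeta^i_t,x(t),y^i(t)\bigr)\Bigr)-x(t),
\qquad x(0)=x_0,\\
y^i(t)&\in\SOL\bigl(t,\zeta^i,x(t),w^i_t\bigr),\qquad i=1,\dots,N.
\end{aligned}\right.
\end{equation}
A solution consists of an absolutely continuous $x:\T\to\X$ and measurable
$y^1,\dots,y^N$ satisfying \eqref{eq:SAA} for a.e.\ $t$. This is a
deterministic notion, with no adaptedness requirement and no selection rule.
For $N=1$, \eqref{eq:SAA} is a differential VI in the sense of \cite{PS}, with
memory and with a state-dependent feasible set.

We call $W=(w^1,\dots,w^N)$ a \emph{nondegenerate Brownian noise} in $\R^d$,
$d=mN$, if
\begin{equation}\label{eq:noise}
W_t=\int_0^tQ(s)^{1/2}d\beta_s,\qquad q_0I\preceq Q(s)\preceq q_1I,
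\end{equation}
where $\beta$ is a standard Brownian motion, $Q$ is deterministic and
continuous, and $0<q_0\le q_1$. The feature paths are held fixed, so $Q$ may
depend on them. Compared with \cite{CGGW}, we let $\Y$ depend on $x$, and we
require a noise component that enters the model only through the additive term
in \eqref{eq:VI}.

\paragraph{\bf Well-posedness of the DSVI.}
Uniqueness theorems for DSVIs rest on a response that is Lipschitz in the
state, usually obtained from strong monotonicity \cite{CGGW,CGL,CS}. The same
is true in \cite{SZH}, where the state equation is itself stochastic. For
deterministic differential VIs, one can instead impose a structural relation
between the ODE and the VI \cite{PS,Stewart}. For a merely convex second stage,
\cite{CGW} proves existence when $\Phi$ is affine in $y$ and either $n=1$ or
$\X$ is affine, and points out that uniqueness is not guaranteed. Existence is
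already an issue there, because the projection destroys the convexity of the
set of velocities. When the feasible set moves, even a strongly monotone VI has
only a $1/2$-H\"older solution map \cite{CGGW}. If it moves with the state,
uniqueness fails (Example~\ref{ex:root}).

\paragraph{\bf Regularization by noise.}
Davie \cite{Davie} proved that $\dot x=b(t,x+\beta_t)$ has a unique solution
for almost every Brownian path whenever $b$ is bounded and measurable. This
property is called path-by-path uniqueness; see also \cite{BFGM,Sha}. In these
works the noise translates the state. System \eqref{eq:SAA} has the form
$\dot x\in\HH(t,x,W_t)$, where $x$ and $W$ lie in unrelated spaces. The pair
$(x,W)$ is then a degenerate diffusion. The strong uniqueness theorem for such
diffusions in \cite{CdR} requires a H\"older exponent above $2/3$ in $x$, while
$\HH$ is in general only $1/2$-H\"older and can be discontinuous.

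Our proof uses a different property. The map $x\mapsto\HH(t,x,\cdot)$ is
Lipschitz with values in the dual of the Sobolev space $W^{1,1}$ of the noise
variable. We show that the diffusion in that variable pays for the lost
derivative. Two ideas are borrowed from the additive case. Comparing an
arbitrary solution with an almost Lipschitz flow is the method of Shaposhnikov
\cite{Sha}, who follows van Kampen. Energy estimates for moments of derivatives
were used by Beck, Flandoli, Gubinelli and Maurelli \cite{BFGM}.

\paragraph{\bf Transfer learning of the DSVI.}
The transfer bound of \cite{CGGW} contains the square root of the distance
between two environments, which it inherits from the response. With Brownian
noise the response still has this modulus, but its errors cancel along the time
axis. The trajectories of \eqref{eq:SAA} therefore depend on the features in an
almost Lipschitz way, even for $N=1$.

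In summary, this paper
\begin{itemize}[leftmargin=17pt]
\item gives a criterion for path-by-path well-posedness of inclusions
$\dot x\in\HH(t,x,W_t)$ (Theorem~\ref{thm:abstract});
\item proves, under Assumptions~\ref{ass:data} and~\ref{ass:cases} and for
almost every path of a nondegenerate Brownian noise, that \eqref{eq:SAA} has
exactly one solution from each initial state and that time stepping converges
to it for every choice of responses (Theorem~\ref{thm:main});
\item derives a transfer estimate of every order $\theta<1$, for fixed $N$ and
a common noise, where sets that move with the features are subject to the same
conditions as sets that move with the state (Theorem~\ref{thm:transfer}); and
\item shows that no planar noise with H\"older exponent above $1/2$ gives
uniqueness throughout this class (Theorem~\ref{thm:sharp}).
\end{itemize}

\paragraph{\bf Organization of the paper.}
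Section~\ref{sec:static} states the assumptions and estimates the second-stage
response. Section~\ref{sec:SAA} proves well-posedness.
Section~\ref{sec:transfer} treats transfer, Section~\ref{sec:sharp} treats
smoother noise, and Section~\ref{sec:end} lists what remains open.

\paragraph{\bf Notation.}
We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_1$ and
$\|\cdot\|_\infty$ for the $L^1$ and supremum norms, and $d_H$ for the
Hausdorff distance. The closed ball with center $a$ and radius $r$ is $B_r(a)$,
and $B_r=B_r(0)$. The normal cone of $K$ is $N_K$. The set of nonnegative
functions in $W^{1,1}(\R^d)$ is $\Test$. Mollification at scale $\eps$ means
convolution with the rescaling to $B_\eps$ of a fixed smooth probability
density supported in $B_1$. Positive constants $c,C$ may change from line to
line.

\section{Basic Properties of the Second-Stage Response}\label{sec:static}

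\begin{assumption}\label{ass:data}
There are a constant $L\ge1$ and a closed ball $\overline\Y\subset\R^m$ with
the following properties.
\begin{itemize}[leftmargin=2.8em]
\item[\textup{(A1)}] The mappings $R,F$, with values in $\R^m$, and $\Phi$,
with values in $\R^n$, are continuous on $\T\times\Xi\times\X\times\R^m$. They
are $L$-Lipschitz in $(\zeta,x,y)$ and bounded by $L$ at $y=0$. Both $R$ and
$F$ are monotone in $y$.
\item[\textup{(A2)}] The sets $\Y(t,\zeta,x)\subseteq\overline\Y$ are nonempty,
closed and convex. With respect to $d_H$, the mapping $\Y$ is continuous, and
it is $L$-Lipschitz in $(\zeta,x)$.
\end{itemize}
\end{assumption}

\begin{assumption}\label{ass:cases}
At least one of the following holds.
\begin{itemize}[leftmargin=2.8em]
\item[\textup{(C1)}] $\Y$ does not depend on $x$.
\item[\textup{(C2)}] $R$ and $F$ are gradients with respect to $y$, and
\textup{(D)} holds.
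\item[\textup{(C3)}] $F$ is strongly monotone in $y$ with modulus $1/L$, the
Jacobians $D_yR$ and $D_yF$ exist and are $L$-Lipschitz in $y$, and
\textup{(D)} holds.
\end{itemize}
Here \textup{(D)} means that $\X$ is a polytope and that every component of
$\Phi(t,\zeta,x,\cdot)$ agrees on $\overline\Y$ with a difference of two convex
$L$-Lipschitz functions on $\R^m$.
\end{assumption}

The requirement on $\Phi$ in (D) holds, for a suitable $L$, whenever $D_y\Phi$
is uniformly Lipschitz in $y$. No smoothness or constraint qualification is
imposed on $\Y$. These assumptions do not give uniqueness without noise, as the
following variant of \cite[Example~1]{CGGW} shows.

\begin{example}\label{ex:root}
For $a\in[0,1]$, let
$K_a=\{y\in\R^2:0\le y_2\le1,\ -1\le y_1\le\min(a,\sqrt a\,y_2)\}$. Then
$d_H(K_a,K_{a'})\le|a-a'|$, and the projection of $(1,0)$ onto $K_a$ is
$(a,\sqrt a)/(1+a)$. Take $N=T=1$, $\X=[0,2]$, $R=0$, $F=y-(1,0)$,
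$\Phi=-y_2$ and $w=0$. If $\Y=K_{\min(x,1)}$, then (C2) and (C3) hold and
\eqref{eq:SAA} reads $\dot x=\sqrt x/(1+x)$ near $0$. This equation has
infinitely many solutions with $x_0=0$. If instead $\Y=K_\zeta$, the
trajectories from $0$ for $\zeta\equiv0$ and $\zeta\equiv a$ are at distance
$\sqrt a/(1+a)$.
\end{example}

In the rest of this section, time and state are frozen. Fix $M\ge1$. Call
$(A,K)$ \emph{admissible} if $K\subseteq B_M\subset\R^d$ is nonempty, closed
and convex, and $A:\R^d\to\R^d$ is monotone and $M$-Lipschitz with
$\|A(0)\|\le M$. Then $\|A\|\le2M^2$ on $B_M$. Put
\[
Y(w):=\{y\in K:w-A(y)\in N_K(y)\},\qquad
\omega_\rho(w):=\diam Y\bigl(B_\rho(w)\bigr).
\]
The mapping $Y=(A+N_K)^{-1}$ is maximal monotone, with nonempty compact convex
values \cite{FP}. Constants in this section depend only on $M$ and $d$.

The first lemma is a form of the bounded variation property of monotone maps
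\cite{AA}; for gradients, see also \cite{CDM}. Its proof uses the
Meyers--Ziemer inequality \cite{MZ}: if a Borel measure $\mu$ on $\R^d$
satisfies $\mu(B_r(a))\le\kappa r^{d-1}$ for all $a$ and $r$, then
$\int|f|\,d\mu\le C_d\,\kappa\|\nabla f\|_1$ for all $f\in C_c^1(\R^d)$.

\begin{lemma}\label{lem:osc}
Let $(A,K)$ be admissible. Then
$\int\omega_\rho f\,dw\le C\rho\|\nabla f\|_1$ for all $\rho>0$ and
$f\in\Test$. In particular, $Y(w)$ is a singleton for a.e.\ $w$.
\end{lemma}

\begin{proof}
Since $\omega_\rho\le2M$, the Meyers--Ziemer inequality and density reduce the
claim to
\begin{equation}\label{eq:morrey}
\int_{B_r(a)}\omega_\rho\,dw\le C\rho\,r^{d-1}.
\end{equation}
This is clear if $r\le\rho$. Let $r>\rho$ and $\lambda=r/M$. By Minty's theorem
\cite{Minty}, every $z\in\R^d$ has a unique decomposition $z=P(z)+\lambda y$
with $y\in Y(P(z))$, and both $P$ and $I-P$ are nonexpansive.

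The set $Z_w=P^{-1}(B_\rho(w))$ is compact. It is connected, because $P$ maps
it onto a ball and has the connected fibers $w'+\lambda Y(w')$. Since $I-P$ is
nonexpansive, $\diam Z_w\ge\lambda\omega_\rho(w)$. Take a segment joining two
points of $Z_w$ at maximal distance. Every hyperplane that crosses this segment
orthogonally meets $Z_w$. Hence $Z_w+B_\rho$ has volume at least
$c\lambda\omega_\rho(w)\rho^{d-1}$. Moreover,
$Z_w+B_\rho\subseteq P^{-1}(B_{2\rho}(w))$. Integrating over $w\in B_r(a)$ and
using Fubini's theorem, we get
\[
c\lambda\rho^{d-1}\int_{B_r(a)}\omega_\rho\,dw
\le\operatorname{vol}(B_{2\rho})\,\operatorname{vol}\bigl(P^{-1}(B_{3r}(a))\bigr)
\le C\rho^dr^d,
\]
because $\|z-P(z)\|\le\lambda M=r$. This proves \eqref{eq:morrey}. The last
assertion follows by letting $\rho\to0$.
\end{proof}

Two admissible pairs $(A,K)$ and $(A',K')$, with solution maps $Y$ and $Y'$,
are \emph{$\delta$-close} if $\sup_{B_M}\|A-A'\|\le\delta$ and
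$d_H(K,K')\le\delta$.

\begin{lemma}\label{lem:point}
Let $(A,K)$ and $(A',K')$ be $\delta$-close. Let $r\ge1$, $0<\rho\le1$, and
$w,w'\in B_r$ with $\|w-w'\|\le\delta$. Then
\[
\|y'-y\|\le\omega_\rho(w)+Cr\delta/\rho,\qquad\forall y\in Y(w),\ y'\in Y'(w').
\]
\end{lemma}

\begin{proof}
Assume $y'\ne y$, put $e=(y'-y)/\|y'-y\|$, and take $y''\in Y(w+\rho e)$. The
normals $\nu'=w'-A'(y')\in N_{K'}(y')$ and $\nu''=w+\rho e-A(y'')\in N_K(y'')$
have norm at most $Cr$. As $y''$ is within $\delta$ of $K'$ and $y'$ is within
$\delta$ of $K$, we have $\langle\nu''-\nu',y'-y''\rangle\le Cr\delta$. Now
\[
\nu''-\nu'=\rho e+(w-w')+\bigl(A'(y')-A(y')\bigr)+\bigl(A(y')-A(y'')\bigr),
\]
so the monotonicity of $A$ gives $\rho\langle e,y'-y''\rangle\le Cr\delta$. It
remains to add $\langle e,y''-y\rangle\le\omega_\rho(w)$.
\end{proof}

The next lemma shows that integration in $w$ removes the square root, provided
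that the response is observed through a convex function. For comparison, Hug
and Schneider \cite{HS} obtain the exponent $1/2$ for Lipschitz functions
integrated against the support measures of a convex body.

\begin{lemma}\label{lem:weak}
Let $(A,K)$ and $(A',K')$ be $\delta$-close, and let $g:\R^d\to\R$ be
$1$-Lipschitz. Assume one of the following:
\begin{itemize}[leftmargin=2.2em,itemsep=0pt]
\item[\textup{(a)}] $K=K'$;
\item[\textup{(b)}] $g$ is convex and $A'$ is a gradient;
\item[\textup{(c)}] $g$ is convex and $A'$ is $(1/M)$-strongly monotone with an
$M$-Lipschitz Jacobian.
\end{itemize}
Then, for $r\ge1$ and every $f\in\Test$ vanishing outside $B_r$,
\[
\Bigl|\int\bigl[g(Y'(w))-g(Y(w))\bigr]f(w)\,dw\Bigr|
\le Cr\delta\bigl(\|f\|_1+\|\nabla f\|_1\bigr).
\]
\end{lemma}

\begin{proof}
Every solution for the pair $(A',K)$ at $w$ lies in $Y(B_\delta(w))$. By
Lemma~\ref{lem:osc}, replacing $(A,K)$ by $(A',K)$ therefore changes the
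integral by at most $C\delta\|\nabla f\|_1$. This proves (a), and in (b) and
(c) we may assume $A=A'$. By mollification, we may also assume that $g$ and $f$
are smooth, with $f$ supported in $B_{r+1}$. Write $K_0=K$, $K_1=K'$, $Y_0=Y$
and $Y_1=Y'$.

We first penalize the constraints. Let $\Lambda=2(r+1+2M^2)$ and $0<\tau\le1$.
Let $A_\tau$ be the mollification of $A$ at scale $\tau$ plus $\tau I$, and let
$\varphi_i$ be the mollification of $\Lambda\dist(\cdot,K_i)$ at the same
scale. Put $\psi=\varphi_1-\varphi_0$ and $\varphi_s=\varphi_0+s\psi$ for
$s\in[0,1]$. Then $\varphi_s$ is convex and $\|\psi\|_\infty\le\Lambda\delta$.
The strongly monotone equation
\[
A_\tau(y)+\nabla\varphi_s(y)=w
\]
has a unique solution $y=y_s(w)$, which is smooth in $(s,w)$.

We claim that $y_i(w)\to Y_i(w)$ as $\tau\to0$, for $i=0,1$ and a.e.\
$w\in B_{r+1}$. For $y=y_i(w)$, monotonicity and convexity give
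\[
\tfrac\Lambda2\|y\|\ge\langle w-A_\tau(0),y\rangle\ge\varphi_i(y)-\varphi_i(0)
\ge\Lambda(\|y\|-2M-2).
\]
So $y_i(w)$ stays bounded, and every cluster point $\bar y$ satisfies
$\bar\nu:=w-A(\bar y)\in\Lambda\,\partial\dist(\cdot,K_i)(\bar y)$. Take
$\hat y\in Y_i(w)$ and $\hat\nu=w-A(\hat y)\in N_{K_i}(\hat y)$. Then
$\|\hat\nu\|\le\Lambda/2$ and
\[
\Lambda\dist(\bar y,K_i)\le\langle\bar\nu,\bar y-\hat y\rangle
\le\langle\hat\nu,\bar y-\hat y\rangle\le\tfrac\Lambda2\dist(\bar y,K_i).
\]
Thus $\bar y\in K_i$ and $\bar\nu\in N_{K_i}(\bar y)$, that is,
$\bar y\in Y_i(w)$. The claim follows because $Y_i$ is a.e.\ single-valued.

It now suffices to bound $\frac d{ds}\int g(y_s)f\,dw$ uniformly in $s$ and
$\tau$. Write $y=y_s$ and
\[
J=D_wy=\bigl(DA_\tau(y)+D^2\varphi_s(y)\bigr)^{-1},\qquad
G=DA_\tau(y)-DA_\tau(y)^\top .
\]
Then $J+J^\top\succeq0$ and $\partial_sy=-J\nabla\psi(y)$. From
$J^{-1}-J^{-\top}=G$ we get $J=(I-JG)J^\top$. Since
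$J^\top\nabla\psi(y)=\nabla_w(\psi\circ y)$, it follows that
\[
\partial_s\,g(y)=-\bigl\langle V,\nabla_w(\psi\circ y)\bigr\rangle,\qquad
V:=\nabla g(y)+G\,\nabla_w(g\circ y).
\]
Integration by parts yields
\begin{equation}\label{eq:variation}
\frac d{ds}\int g(y)f\,dw=\int\psi(y)\bigl(\langle\nabla f,V\rangle+f\dv_wV\bigr)\,dw .
\end{equation}
As $G$ is skew, the second derivatives of $g\circ y$ cancel in the divergence:
\[
\dv_wV=\tr\bigl(D^2g(y)J\bigr)+\sum_{j,k}\partial_{w_j}G_{jk}\;\partial_{w_k}(g\circ y).
\]
In case (b), $G=0$. In case (c), $\|J\|\le M$, so $G$, its first derivatives
and $\nabla_w(g\circ y)$ are bounded by $C$. In both cases $V$ and the last sum
are bounded by $C$. The trace is nonnegative because $g$ is convex, and it
equals $\dv_w[\nabla g(y)]$. Therefore
\[
\int f\,\bigl|\tr\bigl(D^2g(y)J\bigr)\bigr|\,dw
=-\int\langle\nabla f,\nabla g(y)\rangle\,dw\le\|\nabla f\|_1 .
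\]
Hence \eqref{eq:variation} is at most
$C\Lambda\delta(\|f\|_1+\|\nabla f\|_1)$ in absolute value.
\end{proof}

\section{Well-Posedness of the Sample Average System}\label{sec:SAA}

We first prove a uniqueness criterion for general inclusions and then verify it
for \eqref{eq:SAA}. Throughout this section, $W$ is a nondegenerate Brownian
noise in $\R^d$.

\subsection{A criterion for path-by-path uniqueness}

For $\HH:\T\times\R^n\times\R^d\rightrightarrows\R^n$ and $\eps>0$, define the
local oscillation
\[
o_\eps(t,x,w):=\diam\HH\bigl(t,B_\eps(x),B_\eps(w)\bigr).
\]

\begin{assumption}\label{ass:H}
There is $L_0\ge1$ such that, for all $t\in\T$, $x,x'\in\R^n$, $\eps>0$ and
$f\in\Test$, the following hold.
\begin{itemize}[leftmargin=2.8em]
\item[\textup{(B1)}] $\HH$ has a closed graph and nonempty values in $B_{L_0}$,
and $\HH(t,x,\cdot)=\{0\}$ if $\|x\|\ge L_0$.
\item[\textup{(B2)}] $\int o_\eps(t,x,w)f(w)\,dw\le
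L_0\bigl(\eps^{1/4}\|f\|_1+\eps^{3/4}\|\nabla f\|_1\bigr)$.
\item[\textup{(B3)}] For a Borel selection $H$ of $\HH$,
\[
\Bigl\|\int\bigl[H(t,x,w)-H(t,x',w)\bigr]f(w)\,dw\Bigr\|
\le L_0\|x-x'\|\bigl(\|f\|_1+\|\nabla f\|_1\bigr).
\]
\end{itemize}
\end{assumption}

By (B1), $o_\eps$ is upper semicontinuous. By (B2), $\HH(t,x,\cdot)$ is a.e.\
single-valued for each $(t,x)$, so the choice of $H$ is irrelevant. Constants
in this subsection depend only on $L_0,T,n,d,q_0,q_1$ and the indicated
parameters.

For $0<\eps\le1$, let $H^\eps$ be the mollification of $H$ in $(x,w)$ at scale
$\eps$. If $t_k\to t$, then $H(t_k,x,w)\to H(t,x,w)$ wherever $\HH(t,x,w)$ is a
singleton. Hence $H^\eps$ and all its $(x,w)$-derivatives are jointly
continuous and bounded. Moreover, $H^\eps=0$ for $\|x\|\ge L_0+1$, and
\begin{gather}
\|D_xH^\eps\|\le C\eps^{-1},\qquad\|D_x^2H^\eps\|\le C\eps^{-2},\label{eq:crude}\\
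\|v-H^\eps(t,x,w)\|\le o_\eps(t,x,w),\qquad\forall v\in\HH(t,x,w),\label{eq:defect}\\
\Bigl|\int\partial_{x_j}H_i^\eps(t,x,w)f(w)\,dw\Bigr|
\le L_0\bigl(\|f\|_1+\|\nabla f\|_1\bigr),\qquad\forall f\in\Test .\label{eq:form}
\end{gather}
The last bound holds because (B3) is preserved by translating and averaging.

Let $X_{s,t}$ be the flow of $\dot x=H^\eps(t,x,W_t)$, and put
\[
M_\eps:=\sup_{0\le s\le t\le T}\ \sup_{x\in\R^n}\|DX_{s,t}(x)\|.
\]
Gronwall's inequality gives only $M_\eps\le e^{C/\eps}$. The next lemma is the
main step. In it and in the following lemma, $0=t_0<t_1<\dots$ is the uniform
grid of $\T$ with $\lceil T/\eps\rceil$ cells, whose mesh lies between $c\eps$
and $\eps$.

\begin{lemma}\label{lem:flow}
Suppose that Assumption~\ref{ass:H} holds. For every $\eta>0$ and
$0<\eps\le1$,
\[
\Prob(M_\eps>\eps^{-\eta})\le C_\eta\,\eps .
\]
\end{lemma}

\begin{proof}
We first bound the moments of $DX$ on average over the initial point. Fix
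$t\in\T$ and an even integer $p>2n$. For $s\le t$, let $X^w_{s,t}$ be the flow
from time $s$ driven by the path $w+W_\cdot-W_s$, and define
\[
u(s,x,v,w):=\E\,\|DX^w_{s,t}(x)\,v\|^p,\qquad v\in\R^n .
\]
For fixed $\eps$, all derivatives of $X^w_{s,t}(x)$ in $(x,w)$ have
deterministic bounds. So $u$ is a polynomial of degree $p$ in $v$, whose
coefficients are bounded and have bounded continuous $(x,w)$-derivatives of all
orders. It satisfies $u(t,\cdot)=\|v\|^p$ and the backward Kolmogorov equation
\[
\partial_su+\langle H^\eps,\nabla_xu\rangle+\langle D_xH^\eps\,v,\nabla_vu\rangle
+\tfrac12\tr(QD_w^2u)=0 .
\]
Write $[a]=(1+\|a\|^2)^{1/2}$, put $k=2p+n+1$, and set
\[
\varpi=e^{-[x]-[w]}[v]^{-k},\qquad \mathcal E(s)=\int u^2\varpi\,dx\,dv\,dw .
\]
Then $\mathcal E(t)\le C_p$, and $\|\nabla_x\varpi\|,\|\nabla_w\varpi\|\le\varpi$.
The decay of $\varpi$ permits integration by parts in all three variables,
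which gives
\begin{align*}
-\mathcal E'(s)={}&-\int\langle Q\nabla_wu,\nabla_wu\rangle\varpi
-\int u\langle Q\nabla_wu,\nabla_w\varpi\rangle
-\int u^2\langle H^\eps,\nabla_x\varpi\rangle\\
&-\sum_{i,j}\int\Bigl(2\delta_{ij}-\frac{k\,v_iv_j}{[v]^2}\Bigr)
\partial_{x_j}H_i^\eps\;u^2\varpi .
\end{align*}
The coefficient in parentheses is bounded and does not depend on $w$. For each
fixed $(x,v)$ we may therefore apply \eqref{eq:form} with $f=u^2\varpi$.
Together with Young's inequality, this yields
\[
-\mathcal E'(s)\le-q_0\int\|\nabla_wu\|^2\varpi
+C_p\int\bigl(u^2+|u|\,\|\nabla_wu\|\bigr)\varpi\le C_p\,\mathcal E(s).
\]
Thus $\mathcal E(s)\le C_p$, uniformly in $\eps$, $s$ and $t$.

For $s>0$, the density of $W_s$ is at most $Cs^{-d/2}e^{-[w]}$. Also,
$\int_{B_1}\|Uv\|^pdv\ge c_p\|U\|^p$ for every matrix $U$. By the independence
of the increments of $W$ and the Cauchy--Schwarz inequality,
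\begin{equation}\label{eq:moment}
\E\int_{B_{L_0+2}}\|DX_{s,t}(x)\|^p\,dx\le C_p\,s^{-d/2}\int u\,\varpi
\le C_p\,s^{-d/2}.
\end{equation}

We next pass to the supremum. Let
$M'=\max_{1\le i\le j}\sup_x\|DX_{t_i,t_j}(x)\|\ge1$. By \eqref{eq:crude},
$\|DX_{s,t}\|\le C$ when $t-s\le\eps$, so the flow property gives
$M_\eps\le CM'$. Variation of constants gives
\[
D^2X_{s,t}(x)=\int_s^tDX_{\tau,t}\bigl(X_{s,\tau}(x)\bigr)\,
D_x^2H^\eps\bigl(\tau,X_{s,\tau}(x),W_\tau\bigr)
\bigl[DX_{s,\tau}(x),DX_{s,\tau}(x)\bigr]\,d\tau,
\]
and hence $\|D^2X_{s,t}\|\le C\eps^{-2}M'^3$. The flow is the identity outside
$B_{L_0+1}$, so $M'$ is attained for some $(i,j)$ at a point of $B_{L_0+1}$. On
a ball of radius $c\,\eps^2M'^{-2}\le1$ around this point, we have
$\|DX_{t_i,t_j}\|\ge M'/2$. Consequently,
\[
M'^{\,p-2n}\le C_p\,\eps^{-2n}\sum_{1\le i\le j}
\int_{B_{L_0+2}}\|DX_{t_i,t_j}(x)\|^p\,dx .
\]
Since $t_i\ge c\eps$ for $i\ge1$, \eqref{eq:moment} gives
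$\E M_\eps^{p-2n}\le C_p\,\eps^{-2n-2-d/2}$. The exponent on the right does not
depend on $p$. Markov's inequality with large $p$ completes the proof.
\end{proof}

The next lemma controls the defect \eqref{eq:defect} along all Lipschitz paths
at once, including those that anticipate the noise.

\begin{lemma}\label{lem:occupation}
Suppose that $\HH$, with values in any Euclidean space, satisfies \textup{(B1)}
and \textup{(B2)}, and let $0<\eps\le1$. Outside an event of probability at
most $C\eps$,
\[
\int_0^To_\eps(t,x(t),W_t)\,dt\le C\eps^{1/8}
\quad\text{for every $L_0$-Lipschitz path }x:\T\to\R^n .
\]
\end{lemma}

\begin{proof}
Take an $\eps$-net of $B_{L_0+1}$ with at most $C\eps^{-n}$ points, and put
$\eps'=(L_0+2)\eps$. For a net point $a$, let
$I_{k,a}=\int_{t_k}^{t_{k+1}}o_{\eps'}(t,a,W_t)\,dt$. Let $(\mathcal F_s)$ be
the filtration of $W$. Given $\mathcal F_s$, the variable $W_t$ has a Gaussian
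density $f$ with $\|\nabla f\|_1\le C(t-s)^{-1/2}$. So (B2) gives, for
$s\in[t_k,t_{k+1}]$,
\[
\E\Bigl[\int_s^{t_{k+1}}o_{\eps'}(t,a,W_t)\,dt\Bigm|\mathcal F_s\Bigr]\le C\eps^{5/4}.
\]
Write $I_{k,a}^p$ as $p!$ times an integral over ordered times and condition
successively, as in Khasminskii's lemma. This gives
$\E I_{k,a}^p\le p!\,(C\eps^{5/4})^p$. With $p=8(n+2)$, Markov's inequality and
a union bound yield $\Prob(\max_{k,a}I_{k,a}>\eps^{9/8})\le C\eps$.

Now let $x$ be $L_0$-Lipschitz. A cell on which $x$ avoids $B_{L_0+1}$
contributes zero to the integral. On any other cell, $x$ stays within
$(L_0+1)\eps$ of some net point $a$, so the cell contributes at most $I_{k,a}$.
Summing over the at most $C/\eps$ cells proves the claim.
\end{proof}

An \emph{Euler polygon} with step $h$, where $T/h$ is an integer, starts at
$x_0$ and has on each interval $[kh,(k+1)h]$ a constant slope chosen
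arbitrarily in $\HH(kh,x(kh),W_{kh})$.

\begin{theorem}\label{thm:abstract}
Suppose that Assumption~\ref{ass:H} holds. Almost surely, for every
$x_0\in\R^n$, the inclusion
\[
\dot x(t)\in\HH(t,x(t),W_t),\qquad x(0)=x_0,
\]
has exactly one absolutely continuous solution, and all Euler polygons converge
to it uniformly as $h\to0$. Moreover, for each $\theta\in(0,1)$ there is a
random variable $\Gamma$ with $\Prob(\Gamma>\lambda)\le C_\theta/\lambda$ such
that any two solutions satisfy
\[
\|x-x'\|_\infty\le\Gamma\max(\delta,\delta^\theta),\qquad\delta:=\|x(0)-x'(0)\| .
\]
\end{theorem}

\begin{proof}
Put $\eta=(1-\theta)/8$. Let $j_*\ge0$ be the least integer such that, for all
$\eps=2^{-j}$ with $j\ge j_*$, both $M_\eps\le\eps^{-\eta}$ and the good event
of Lemma~\ref{lem:occupation} hold. By the two lemmas,
$\Prob(j_*>j)\le C_\theta2^{-j}$. Fix a noise path with $j_*<\infty$ and such
an $\eps$.

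Let $x$ be any solution. Differentiating $s\mapsto X_{s,t}(x(s))$ gives
\[
x(t)-X_{0,t}(x(0))=\int_0^tDX_{s,t}(x(s))\bigl[\dot x(s)-H^\eps(s,x(s),W_s)\bigr]\,ds .
\]
Since $x$ is $L_0$-Lipschitz, \eqref{eq:defect} bounds the right-hand side by
$C\eps^{1/8-\eta}$. Any two solutions therefore satisfy
\begin{equation}\label{eq:compare}
\|x-x'\|_\infty\le\eps^{-\eta}\bigl(\delta+C\eps^{1/8}\bigr).
\end{equation}
If $\delta=0$, letting $j\to\infty$ proves uniqueness. If
$0<\delta^8\le2^{-j_*}$, choose $j\ge j_*$ with $\eps/2<\delta^8\le\eps$. Then
\eqref{eq:compare} gives the bound $C\delta^\theta$. If $\delta^8>2^{-j_*}$,
choose $j=j_*$ to get the bound $C2^{j_*}\delta$. So $\Gamma=C2^{j_*}$ has the
stated properties.

Finally, Euler polygons are $L_0$-Lipschitz. Any sequence of them with $h\to0$
thus has a subsequence converging uniformly to an $L_0$-Lipschitz path $x$.
Letting $j\to\infty$ in Lemma~\ref{lem:occupation} shows that
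$\HH(t,x(t),W_t)$ is a singleton for a.e.\ $t$. By (B1), the slopes along the
subsequence converge to this single value for a.e.\ $t$. By dominated
convergence, $x$ is a solution. By uniqueness, the whole sequence converges.
\end{proof}

\subsection{Application to the history-dependent DSVI}

The time-stepping scheme for \eqref{eq:SAA}, with step $h\le1$, is
\begin{equation}\label{eq:euler}
x_{k+1}=(1-h)x_k+h\,\Pi_\X\Bigl(x_k-\frac1N\sum_{i=1}^N\Phi(kh,\zeta^i_{kh},x_k,y_k^i)\Bigr),
\end{equation}
where $y_k^i\in\SOL(kh,\zeta^i,x_k,w^i_{kh})$ is arbitrary.

\begin{theorem}\label{thm:main}
Suppose that Assumptions~\ref{ass:data} and~\ref{ass:cases} hold. Fix $N\ge1$
and continuous feature paths $\zeta^1,\dots,\zeta^N$, and let
$W=(w^1,\dots,w^N)$ be a nondegenerate Brownian noise.
\begin{itemize}[leftmargin=2.2em]
\item[\textup{(i)}] Almost surely, for every $x_0\in\X$, system \eqref{eq:SAA}
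has a solution. Its trajectory $x$ is unique, and its responses $y^i(t)$ are
unique for a.e.\ $t$. The piecewise linear interpolations of \eqref{eq:euler}
converge uniformly to $x$ as $h\to0$, for every choice of the $y_k^i$.
\item[\textup{(ii)}] For all $\theta,\gamma\in(0,1)$ there is a constant $C$
such that, with probability at least $1-\gamma$, any two trajectories satisfy
\[
\|x-x'\|_\infty\le C\|x(0)-x'(0)\|^\theta .
\]
The constant depends only on $\theta,\gamma,N,L,T,\X,\overline\Y,q_0,q_1$.
\end{itemize}
\end{theorem}

\begin{proof}
We combine the $N$ inequalities into one VI in $\R^d$. For
$y=(y^1,\dots,y^N)$, set
\begin{gather*}
A_{t,x}(y)=\Bigl(\int_0^tR(s,\zeta^i_s,x,y^i)\,ds+F(t,\zeta^i_t,x,y^i)\Bigr)_{i=1}^N,
\qquad K_{t,x}=\prod_{i=1}^N\Y(t,\zeta^i_t,x),\\
g_{t,x}(y)=\Pi_\X\Bigl(x-\frac1N\sum_{i=1}^N\Phi(t,\zeta^i_t,x,y^i)\Bigr)-x .
\end{gather*}
By Assumption~\ref{ass:data}, the pairs $(A_{t,x},K_{t,x})$ are admissible with
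a common $M$. The pairs at $(t,x)$ and $(t,x')$ are $C\|x-x'\|$-close. By
continuity of the data, the solution map $(t,x,w)\mapsto Y_{t,x}(w)$ has a
closed graph. The function $g$ is continuous, bounded for
$y\in\overline\Y^N$, and Lipschitz in $(x,y)$.

Under (D), each component of $g_{t,x}$ agrees on $\overline\Y^N$ with a
difference of two convex $C$-Lipschitz functions. Indeed, $\Pi_\X$ is piecewise
affine. By the max--min representation of piecewise affine functions
\cite{Scholtes}, each of its components is a difference $\pi_1-\pi_2$ of finite
maxima of affine functions. Let $\kappa$ bound the coefficients of their linear
parts. The argument of $\Pi_\X$ has the form $a(y)-b(y)$, where all components
$a_k,b_k$ are convex and Lipschitz. Then
$\pi_i(a-b)+\kappa\sum_k(a_k+b_k)$ is a maximum of convex functions for
$i=1,2$, and subtracting these two functions gives the decomposition.

Fix $r\ge1$. Choose smooth compactly supported cutoffs $\chi_1,\chi_2$ with
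values in $[0,1]$, such that $\chi_1=1$ on $\X$, $\chi_2=1$ on $B_r$ and
$\chi_2=0$ outside $B_{r+1}$. With $\bar x=\Pi_\X(x)$, define
\[
\HH(t,x,w)=\chi_1(x)\chi_2(w)\,g_{t,\bar x}\bigl(Y_{t,\bar x}(w)\bigr).
\]
We verify Assumption~\ref{ass:H}, with constants that may now depend on $r$.
Condition (B1) is clear, and (B2) is trivial for $\eps>1$. For $\eps\le1$, we
have $o_\eps=0$ unless $w\in B_{r+2}$. Lemma~\ref{lem:point} with
$\delta=C\eps$ and $\rho=\eps^{3/4}$ then gives
\[
o_\eps(t,x,w)\le C\bigl(\eps^{1/4}+\omega_\rho(w)\bigr),
\]
where $\omega_\rho$ refers to $Y_{t,\bar x}$. So (B2) follows from
Lemma~\ref{lem:osc}. In (B3), the variation of $\chi_1(x)$ and of
$g_{t,\bar x}$ with $x$ contributes at most $C\|x-x'\|\,\|f\|_1$. What remains
is
\[
\int\bigl[g_{t,\bar x}(Y_{t,\bar x}(w))-g_{t,\bar x}(Y_{t,\bar x'}(w))\bigr]
\chi_2(w)f(w)\,dw .
\]
Under (C1), apply Lemma~\ref{lem:weak}(a) to each component. Under (C2) or
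(C3), apply Lemma~\ref{lem:weak}(b) or (c) to the two convex parts of each
component. This proves (B3).

Now consider the event $\{\|W\|_\infty\le r\}$. On it, every trajectory of
\eqref{eq:SAA} solves $\dot x\in\HH(t,x,W_t)$. The iterates \eqref{eq:euler}
stay in $\X$ by convexity, so their interpolations are Euler polygons for
$\HH$. By Theorem~\ref{thm:abstract}, they converge to the unique solution $x$
of the inclusion, which is therefore $\X$-valued. The mapping
$\chi_1(x)\chi_2(w)Y_{t,\bar x}(w)$ also satisfies (B1) and (B2), and we may
use the same $L_0$ for it. Lemma~\ref{lem:occupation} and the Borel--Cantelli
lemma show that, almost surely, it is single-valued for a.e.\ $t$ along every
$L_0$-Lipschitz path. Hence $Y_{t,x(t)}(W_t)$ is a singleton for a.e.\ $t$. It
is measurable in $t$ because its graph is closed, and together with $x$ it
solves \eqref{eq:SAA}.

Letting $r\to\infty$ through the integers proves (i). For (ii), choose $r$ with
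$\Prob(\|W\|_\infty>r)\le\gamma/2$, and use the tail bound for $\Gamma$ and the
boundedness of $\X$.
\end{proof}

\begin{remark}
The exceptional events above are defined by countably many inequalities between
Borel functions of $(\zeta^1,\dots,\zeta^N,W)$. Hence Theorem~\ref{thm:main}
also holds for random features, provided that $W$ is a nondegenerate Brownian
noise conditionally on them, with fixed $q_0,q_1$. This covers independent
samples with $w_t=\int_0^tH_s^\top d\beta_s$, where $H$ is a bounded continuous
feature, independent of $\beta$, and $H^\top H$ is uniformly positive definite.
Part (i) depends only on the null sets of the law of $W$. By Girsanov's
theorem, it remains true when a bounded adapted drift is added to $W$.
\end{remark}

\section{Transfer Learning along a Common Noise Path}\label{sec:transfer}

Consider a source environment $\alpha$ and a target environment $\beta$. For
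$\rho\in\{\alpha,\beta\}$, let $x^\rho$ be the trajectory of \eqref{eq:SAA}
with feature paths $\zeta^{\rho,1},\dots,\zeta^{\rho,N}$ and initial state
$x_0^\rho$. Both systems are driven by the same nondegenerate Brownian noise.
Put
\[
\Delta:=\max_{1\le i\le N}\|\zeta^{\alpha,i}-\zeta^{\beta,i}\|_\infty .
\]
Without noise, Example~\ref{ex:root} shows that the trajectories can differ by
a multiple of $\Delta^{1/2}$.

\begin{theorem}\label{thm:transfer}
Suppose that Assumption~\ref{ass:data} holds. Suppose also that \textup{(C2)}
or \textup{(C3)} holds, or that $\Y$ depends only on $t$. For all
$\theta,\gamma\in(0,1)$ there is a constant $C$, depending on the same
quantities as in Theorem~\ref{thm:main}\textup{(ii)}, with the following
property. For any two fixed families of feature paths, with probability at
least $1-\gamma$,
\[
\|x^\alpha-x^\beta\|_\infty\le C\bigl(\|x_0^\alpha-x_0^\beta\|+\Delta\bigr)^\theta,
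\qquad\forall x_0^\alpha,x_0^\beta\in\X .
\]
\end{theorem}

\begin{proof}
The case $\Delta=0$ is Theorem~\ref{thm:main}(ii), and the case $\Delta\ge1$
follows from the boundedness of $\X$. Let $0<\Delta<1$. We make the environment
a part of the state. Take the state $(x,\lambda)\in\X\times[0,1]$ and the
convex feature set $\{(\zeta,\zeta')\in\Xi^2:\|\zeta-\zeta'\|\le\Delta\}$.
Evaluate $R,F,\Phi$ and $\Y$ at
\[
\hat\zeta=\zeta+\min(\lambda/\Delta,1)\,(\zeta'-\zeta),
\]
and append a zero component to $\Phi$, so that $\dot\lambda=0$. The point
$\hat\zeta$ is $1$-Lipschitz in $(\zeta,\zeta')$ and in $\lambda$. Hence the
enlarged system satisfies Assumptions~\ref{ass:data} and~\ref{ass:cases} with
the constant $2L$, whatever the value of $\Delta$. For the feature paths
$(\zeta^{\alpha,i},\zeta^{\beta,i})$, its trajectories from $(x_0^\alpha,0)$
and $(x_0^\beta,\Delta)$ are $(x^\alpha,0)$ and $(x^\beta,\Delta)$. The claim
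follows from Theorem~\ref{thm:main}(ii).
\end{proof}

\begin{remark}
Let the pairs $(\zeta^{\alpha,i},\zeta^{\beta,i})$ be drawn, independently of
the noise, from an optimal coupling of two path laws at $1$-Wasserstein
distance $D$ for the supremum norm. Then $\E\Delta\le ND$. By Markov's
inequality, the bound in Theorem~\ref{thm:transfer} holds with $D$ in place of
$\Delta$, with probability at least $1-2\gamma$ and a larger constant.
\end{remark}

\section{Failure of Uniqueness for Smoother Noise}\label{sec:sharp}

Theorem~\ref{thm:main} depends on the roughness of the noise paths, and a
smooth density at each time is no substitute. The next result applies, for
instance, to a Gaussian vector that is constant in time, to an ordinary history
integral of a bounded process, and to fractional Brownian motion with Hurst
index above $1/2$. The construction uses the random sinusoidal shears of
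Pierrehumbert \cite{Pie}. Randomized drifts were used to disprove uniqueness
for additive noise by Hess-Childs and Rowan \cite{HR}.

\begin{theorem}\label{thm:sharp}
Let $T=1/4$, and let $\mu$ be a Borel probability measure on $C(\T;\R^2)$ such
that $\mu$-a.e.\ path is H\"older continuous of some order above $1/2$. There
are data with $n=5$, $m=2$ and $N=1$, satisfying Assumption~\ref{ass:data} and
\textup{(C2)}, for which \eqref{eq:SAA} has at least two trajectories from
$x_0=0$ for $\mu$-a.e.\ noise path $w$.
\end{theorem}

\begin{proof}
We first construct random data that do not depend on $\zeta$. Choose $b\in\R$
such that the first coordinate of $w_0+(b,0)$ is nonzero $\mu$-a.s. Let $R=0$,
$F=-(b,0)$ and $\X=[-2,2]^5$. For $j\ge3$, put
\[
\lambda_j=2^{-j^2},\qquad h_j=2^{4j}\lambda_j^2,\qquad\kappa_j=2^{3j}\lambda_j .
\]
Divide $[2^{-j},2^{1-j}]$ into $n_j=2^{2j^2-5j}$ cells of length $h_j$, and
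note that $n_j\kappa_j^2=2^j$. For each cell $I=[s,s+h_j]$, draw a uniformly
distributed orthonormal pair $(e,e')$ in $\R^5$ and a uniform phase
$\vartheta\in[0,2\pi)$, all draws being independent. For $t\in I$, let
$\chi(t)=\sin(\pi(t-s)/h_j)$ and $\Phi=-t\,\chi(t)\,y_2\,e'$. Let $\Y(t,x)$ be
the planar convex body whose support function in the direction
$(\cos\phi,\sin\phi)$ is
\[
k(\phi)=1+\chi(t)\lambda_j^2
\sin\bigl(\phi/\lambda_j+\langle e,x\rangle/\lambda_j^2+\vartheta\bigr).
\]
This is a support function because it is $2\pi$-periodic and $k+k''>0$. At
$t=0$, let $\Phi=0$ and let $\Y$ be the unit disc. The Hausdorff distance is
the uniform distance between support functions. So for every outcome of the
draws, $\Y$ is continuous and $1$-Lipschitz in $x$, and
Assumption~\ref{ass:data} and (C2) hold.

Since $\|y\|\le2$, the projection is inactive along all trajectories that start
in $B_1$. Hence $\dot x=t\chi(t)y_2e'$, and $\langle e,x\rangle$ is constant on
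each cell. In particular, a solution on an initial interval extends to $\T$ by
integrating a measurable choice of responses cell by cell.

Fix a path $w$ that is H\"older of order $\alpha>1/2$ and for which
$w_0+(b,0)$ has a nonzero first coordinate. From now on, expectations refer to
the draws, and constants may depend on $w$. Near $t=0$, the polar angle
$\phi_t$ of $w_t+(b,0)$ is $\alpha$-H\"older, and $\cos\phi_0\ne0$. The
response is the support point of $\Y(t,x)$ in this direction, so
$y_2=k(\phi_t)\sin\phi_t+k'(\phi_t)\cos\phi_t$. The increment of $x$ over a
cell $I$ is therefore
\[
\Bigl(c_I+\operatorname{Re}\bigl[a_I
\exp\bigl(\mathrm i\langle e,x\rangle/\lambda_j^2+\mathrm i\vartheta\bigr)\bigr]\Bigr)e',
\]
where $c_I$ does not depend on $x$ and
\[
a_I=\lambda_j\int_It\,\chi(t)^2(\cos\phi_t-\mathrm i\lambda_j\sin\phi_t)
\exp(\mathrm i\phi_t/\lambda_j)\,dt .
\]
The oscillation of $\phi_t/\lambda_j$ on $I$ is $O(h_j^\alpha/\lambda_j)$,
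which tends to zero because $\alpha>1/2$. Hence, for all large $j$,
\[
c\,\kappa_j\lambda_j^2\le|a_I|\le2\kappa_j\lambda_j^2 .
\]

Start two trajectories at time $2^{-J}$, one from $0$ and one from a fixed
point of norm $\lambda_{J+1}^2$, and let $z^J$ be their difference. Across a
cell of large level $j\le J$, this difference changes from $z$ to
$z+\sigma e'$, where $\sigma$ is determined by the earlier draws and by
$(e,\vartheta)$. We have $|\sigma|\le2\kappa_j\|z\|\le\|z\|/2$. Conditionally
on the earlier draws,
\[
\E\,\sigma^2=2|a_I|^2\,\E\sin^2\frac{\langle e,z\rangle}{2\lambda_j^2}
\ge c\,\kappa_j^2\|z\|^2\qquad\text{if }\|z\|\le\lambda_j^2 .
\]
Given also $(e,\vartheta)$, the vector $e'$ is uniform on the unit sphere of
the four-dimensional space $e^\perp$. The Laplacian of $V(z)=1/\|z\|$ along
$e^\perp$ is at most $-4\|z\|^{-3}+3\|z\|^{-3}=-\|z\|^{-3}$. So the mean of
$V(z+\sigma e')$ over $e'$ is at most $V(z)-\sigma^2/(27\|z\|^3)$. Combining
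these facts, we obtain, conditionally on the earlier draws,
\[
\E\,V(z+\sigma e')\le V(z)-c\kappa_j^2V(z)\mathbf 1_{\{V(z)\ge\lambda_j^{-2}\}}
\le(1-c\kappa_j^2)V(z)+c\kappa_j^2\lambda_j^{-2}.
\]
Iterating over the $n_j$ cells of level $j$ gives
\[
\E\,V\bigl(z^J(2^{1-j})\bigr)\le\exp(-c2^j)\,\E\,V\bigl(z^J(2^{-j})\bigr)+\lambda_j^{-2}.
\]
Choose $j_0$ so large that, for $j\ge j_0$, the preceding estimates hold and
$2\exp(-c2^j)\lambda_{j+1}^{-2}\le\lambda_j^{-2}$. Downward induction on $j$
shows that
\[
\E\,V\bigl(z^J(2^{1-j_0})\bigr)\le2\lambda_{j_0}^{-2}\qquad\text{for every }J\ge j_0 .
\]
By Fatou's lemma, $\limsup_{J\to\infty}\|z^J(2^{1-j_0})\|>0$ for almost all
draws. On $[0,2^{1-j_0}]$ the vector field is bounded and continuous. By the
Arzel\`a--Ascoli theorem, a subsequence of the pairs of trajectories thus
converges to two distinct solutions from $x_0=0$.

The event just described is jointly measurable in $w$ and the draws. By
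Fubini's theorem, there is one outcome of the draws for which it occurs for
$\mu$-a.e.\ $w$. This outcome defines the required data.
\end{proof}

\section{Conclusion}\label{sec:end}

Under Assumptions~\ref{ass:data} and~\ref{ass:cases}, additive Brownian noise
in the second stage makes the SAA system of a history-dependent DSVI well posed
for almost every noise path, although the response need not be Lipschitz or
even continuous in the state. For a common noise, and under the conditions of
Theorem~\ref{thm:transfer}, the transfer exponent rises from $1/2$ to every
number below $1$. Theorem~\ref{thm:sharp} shows that the uniqueness result does
not extend to noise of higher H\"older regularity. Three questions are not
settled here: state-dependent sets with a monotone mapping that satisfies
neither (C2) nor (C3), a general dependence of $R$ on the Brownian component,
and stability constants that are uniform in $N$.

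\begin{thebibliography}{99}\small

\bibitem{AA} G.~Alberti and L.~Ambrosio, \emph{A geometrical approach to
monotone functions in $\R^n$}, Math. Z., 230 (1999).

\bibitem{BFGM} L.~Beck, F.~Flandoli, M.~Gubinelli and M.~Maurelli,
\emph{Stochastic ODEs and stochastic linear PDEs with critical drift:
regularity, duality and uniqueness}, Electron. J. Probab., 24 (2019).

\bibitem{CDM} G.~Carlier, A.~Delalande and Q.~M\'erigot, \emph{Quantitative
stability of the pushforward operation by an optimal transport map}, Found.
Comput. Math., 25 (2025).

\bibitem{CdR} P.-E.~Chaudru de Raynal, \emph{Strong existence and uniqueness
for degenerate SDE with H\"older drift}, Ann. Inst. Henri Poincar\'e Probab.
Stat., 53 (2017).

\bibitem{CGGW} X.~Chen, J.~Guo, X.~Guo and G.~Wang, \emph{Stability of
differential stochastic variational inequalities with history-dependent
responses and transfer learning}, arXiv:2608.06923, 2026.

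\bibitem{CGL} X.~Chen, J.~Guo and S.~Lee, \emph{Discrete approximation of
differential two-stage stochastic linear complementarity problems},
arXiv:2611.16501, 2026.

\bibitem{CGW} X.~Chen, J.~Guo and G.~Wang, \emph{Differential stochastic
variational inequalities with parametric optimization}, arXiv:2508.15241, 2025.

\bibitem{CS} X.~Chen and J.~Shen, \emph{Dynamic stochastic variational
inequalities and convergence of discrete approximation}, SIAM J. Optim., 32
(2022).

\bibitem{Davie} A.~M.~Davie, \emph{Uniqueness of solutions of stochastic
differential equations}, Int. Math. Res. Not. IMRN (2007).

\bibitem{FP} F.~Facchinei and J.-S.~Pang, \emph{Finite-Dimensional Variational
Inequalities and Complementarity Problems}, Springer, 2003.

\bibitem{HR} E.~Hess-Childs and K.~Rowan, \emph{Sharp pathwise nonuniqueness
for additive SDEs}, arXiv:2604.23883, 2026.

\bibitem{HS} D.~Hug and R.~Schneider, \emph{H\"older continuity for support
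measures of convex bodies}, Arch. Math., 104 (2015).

\bibitem{MZ} N.~G.~Meyers and W.~P.~Ziemer, \emph{Integral inequalities of
Poincar\'e and Wirtinger type for BV functions}, Amer. J. Math., 99 (1977).

\bibitem{Minty} G.~J.~Minty, \emph{Monotone (nonlinear) operators in Hilbert
space}, Duke Math. J., 29 (1962).

\bibitem{PS} J.-S.~Pang and D.~E.~Stewart, \emph{Differential variational
inequalities}, Math. Program., 113 (2008).

\bibitem{Pie} R.~T.~Pierrehumbert, \emph{Tracer microstructure in the
large-eddy dominated regime}, Chaos Solitons Fractals, 4 (1994).

\bibitem{Scholtes} S.~Scholtes, \emph{Introduction to Piecewise Differentiable
Equations}, Springer, 2012.

\bibitem{Sha} A.~V.~Shaposhnikov, \emph{Some remarks on Davie's uniqueness
theorem}, Proc. Edinb. Math. Soc., 59 (2016); correction, arXiv:1703.06598.

\bibitem{SZH} H.-z.~Song, Y.-j.~Zhang and N.-j.~Huang, \emph{A new class of
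stochastic differential variational--hemivariational inequalities in Hilbert
spaces with an application}, arXiv:2611.35687, 2026.

\bibitem{Stewart} D.~E.~Stewart, \emph{Uniqueness for index-one differential
variational inequalities}, Nonlinear Anal. Hybrid Syst., 2 (2008).

\end{thebibliography}

\end{document}
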